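\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,a4wide,xcolor,framed}
\usepackage[colorlinks]{hyperref}
\colorlet{shadecolor}{gray!25}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Ae}{\mathcal{A}}
\newcommand{\Me}{\mathcal{M}}
\newcommand{\hg}{\mathfrak{h}}
\newcommand{\Un}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eqlaw}{\stackrel{\mathcal{L}}{=}}

\title[Max-independence structures in the exclusion process]{Max-independence structures in the asymmetric simple exclusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

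\begin{abstract}
We prove that the height function of the nearest-neighbour asymmetric simple exclusion process, at a given time and position, has the law of $\max_{k\geq0}\{Z_k-k\}$ for an i.i.d.\ sequence $(Z_k)_k$. Equivalently, the probability that the net current in the direction of the drift is at least $k$ is log-concave in $k$. Such a representation was found by Barhoumi-Andr\'eani for the symmetric Schur measure.

The result holds on the line, and on a half-line or a segment with arbitrary reservoirs. The initial condition is any deterministic configuration or any product measure. The jump rates are bounded and may depend on the bond, provided that the ratio of the left and right rates is constant. We also treat the stochastic six-vertex model in a rectangle with independent boundary data, and the length of a Hall-Littlewood partition.

The proof for the exclusion process uses no exact formula. We identify particle configurations with a basis of a commutative algebra and show that the dynamics preserves a Lorentzian property of linear forms on this algebra. As an application, every limit theorem for the height with a diverging scale and a positive $C^1$ limiting distribution function is also a local limit theorem.
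\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Motivations}

Barhoumi-Andr\'eani \cite{BA} calls \emph{max-independence structure} a representation of a random variable as a maximum of independent ones. Three of his examples are the following.
\begin{enumerate}
\item The GUE Tracy-Widom variable is the maximum of independent variables whose tails are the eigenvalues of the restricted Airy operator \cite[thm.~2.3]{BA}. Nikeghbali \cite{Nik} has since found such a representation for all $\beta>0$.

\item The largest eigenvalue of the GUE of size $N$ is the maximum of the first $N$ terms of a fixed independent sequence \cite[thm.~3.1]{BA}.

\item The largest part $H$ of a partition under a symmetric Schur measure is an i.i.d.\ randomisation of the negative integers \cite[thm.~4.3]{BA}:
\begin{align}\label{Eq:Structure}
H\eqlaw\max_{k\geq0}\{Z_k-k\},\qquad (Z_k)_{k\geq0}\ \text{i.i.d.}
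\end{align}
\end{enumerate}

The prescribed form in \eqref{Eq:Structure} matters. Any distribution function $F$ is a product of distribution functions, since $F=\prod_{k\geq1}F^{2^{-k}}$. By contrast, \eqref{Eq:Structure} determines the law of $Z_0$ and forces the inequalities
\begin{align}\label{Eq:LC}
F(m)^2\geq F(m-1)F(m+1),\qquad m\in\Zz,
\end{align}
see lemma~\ref{Lemma:Seed}. For the symmetric Schur measure, these inequalities come from Toeplitz determinants.

It is asked in \cite[question~1.3]{BA} whether the other models of the KPZ class have a max-independence structure before any limit is taken. One of the models listed there is the asymmetric simple exclusion process (ASEP). It is not a determinantal process, and it is not defined by a maximum or a sum over paths. We study the question in its rigid form.

\begin{question}\label{Q:ASEP}
Does the height function of the ASEP have the structure \eqref{Eq:Structure} at finite time, and for which initial conditions?
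\end{question}

\subsection{Max-independence in the exclusion process}

\subsubsection{The result}\label{SubSec:Model}

Let $\Lambda\subset\Zz$ be a finite or infinite interval of sites. We call \emph{bond} $x$ a pair $(x,x+1)$ that meets $\Lambda$, and we choose the origin so that $0$ is a bond. Fix $q\in[0,1]$ and a bounded family of rates $\lambda_x\geq0$.

Each site holds at most one particle. Across a bond $x$ contained in $\Lambda$, a particle jumps to the right at rate $\lambda_x$ and to the left at rate $q\lambda_x$, provided that its target is empty. Each end of $\Lambda$, if there is any, is in contact with a reservoir that fills and empties the end site at two arbitrary constant rates (possibly zero). These moves count as jumps across the boundary bond.

Write $\eta_t\in\{0,1\}^\Lambda$ for the configuration at time $t$, and $J_t$ for the net number of jumps from left to right across the bond $0$ up to time $t$. The height function is defined on bonds by
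\begin{align*}
h_t(0):=-J_t,\qquad h_t(x)-h_t(x-1):=\eta_t(x).
\end{align*}

The answer to question~\ref{Q:ASEP} is the following.

\begin{shaded}
\begin{theorem}[Max-independence structure in the ASEP]\label{Thm:ASEP}
In the above setting, suppose that the variables $(\eta_0(x))_{x\in\Lambda}$ are independent, with arbitrary laws. In particular, $\eta_0$ may be any deterministic configuration. Let $t\geq0$, let $B$ be a finite non-empty set of bonds, let $g:B\to\Zz$, and set
\begin{align*}
H:=\max_{x\in B}\{h_t(x)+g(x)\}.
\end{align*}
Then $F(m):=\Pp(H\leq m)$ satisfies \eqref{Eq:LC}, and there is an i.i.d.\ sequence of integer-valued variables, unique in law, such that
\begin{align*}
\boxed{H\eqlaw\max_{k\geq0}\{Z_k-k\}}
\end{align*}
In particular, $\Pp(J_t\geq k)^2\geq\Pp(J_t\geq k-1)\,\Pp(J_t\geq k+1)$ for all $k\in\Zz$.
\end{theorem}
\end{shaded}

The analogue for the stochastic six-vertex model is theorem~\ref{Thm:SixVertex}. The statement has to be one-sided: neither $\Pp(J_t\leq k)$ nor $\Pp(J_t=k)$ is log-concave in general (remark~\ref{Rk:OneSided}).

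\subsubsection{Previous instances in the literature}

The two extreme values of $q$ are accessible to existing methods.

For $q=1$, Borcea, Br\"and\'en and Liggett \cite{BBL} proved that the exclusion process preserves the stability of generating polynomials. Starting from a product measure, the number of particles in a finite set is then a sum of independent Bernoulli variables. This cannot extend to $q<1$, since such sums are asymptotically Gaussian when their variance diverges, whereas the current has Tracy-Widom fluctuations \cite{TW}.

For $q=0$, the process is a last passage percolation, and one can use a discrete Pr\'ekopa-Leindler inequality such as that of Klartag and Lehec \cite{KL}. Baslingker, Krishnapur and Madiman \cite{BKM} proved log-concavity for the ordered particles of discrete Coulomb gases, which include solvable last passage times.

For $0<q<1$, the closest result that we know is due to Das, Liao and Mucciconi \cite{DLM}. They proved a weak, approximate form of \eqref{Eq:LC} for the homogeneous stochastic six-vertex model with step boundary condition, and used it to obtain a large deviation principle. Theorem~\ref{Thm:SixVertex} gives the exact inequality, for all deterministic or independent boundary conditions.

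\subsection{A property preserved by the dynamics}\label{SubSec:Algebra}

Theorem~\ref{Thm:ASEP} comes from a property that takes the place of stability when $q<1$. Fix $q\in[0,1)$ and $n\geq2$. A \emph{state} is a pair $\omega=(\eta,r)\in\{0,1\}^n\times\Zz$, where $r$ is the signed content of a reservoir placed to the right of the site $n$. Its height is
\begin{align*}
h_\omega(x):=-r-\sum_{x<y\leq n}\eta_y,\qquad 0\leq x\leq n.
\end{align*}

Let $\Ae$ be the commutative real algebra generated by $X_1,\dots,X_n$ and an invertible element $X_{n+1}$, with the relations
\begin{align}\label{Eq:Relations}
X_i^2=X_iY_{i-1},\qquad\text{where}\quad Y_i:=(1-q)X_i+qY_{i-1}\qquad(1\leq i\leq n)
\end{align}
and $X_0:=Y_0:=1$. The monomials
\begin{align*}
X^\omega:=X_1^{\eta_1}\cdots X_n^{\eta_n}X_{n+1}^r
\end{align*}
form a basis of $\Ae$. We therefore identify finitely supported measures on states with elements of $\Ae$, and functions of the state with linear forms on $\Ae$.

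For $1\leq i\leq n$, multiplication by $X_i$ drops a particle on the site $i$. If this site is occupied, the particle travels to the left and settles with probability $1-q$ in each empty site that it meets. It is lost if it passes them all.

Set $E:=\operatorname{span}(X_0,\dots,X_{n+1})$. A real quadratic form is \emph{hyperbolic} if it has at most one positive eigenvalue.

\begin{definition}
A function $f$ of the state is \emph{Lorentzian} if, for every state $\omega$,
\begin{itemize}
\item[(P)] $f(X^\omega)\geq0$,
\item[(M)] $f(X^\omega X_i)\geq f(X^\omega Y_{i-1})$ for $1\leq i\leq n+1$,
\item[(H)] the quadratic form $v\mapsto f(X^\omega v^2)$ on $E$ is hyperbolic.
\end{itemize}
\end{definition}

For $1\leq i<n$ and $c\in[0,1]$, the \emph{gate} $\Theta_{i,c}$ is the random update of $(\eta_i,\eta_{i+1})$ that changes $10$ into $01$ with probability $c$, changes $01$ into $10$ with probability $qc$, and does nothing otherwise. It acts linearly on measures, hence on $\Ae$.

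\begin{shaded}
\begin{theorem}[Lemmas~\ref{Lemma:Barrier} and~\ref{Lemma:Gate} in the sequel]
Let $q\in[0,1)$. For every $g:\{0,\dots,n\}\to\Zz\cup\{-\infty\}$, the function
\begin{align*}
f_g(\omega):=\Un{h_\omega(x)+g(x)\leq0\text{ for all }x}
\end{align*}
is Lorentzian. If $f$ is Lorentzian, so is $f\circ\Theta_{i,c}$ for every gate.
\end{theorem}
\end{shaded}

Condition (H) and the terminology come from the theory of Lorentzian polynomials of Br\"and\'en and Huh \cite{BH}, developed independently by Anari, Liu, Oveis Gharan and Vinzant \cite{ALOV}. The symmetric exclusion process is treated from this point of view in \cite{BH}. What allows us to handle the asymmetry is the relation \eqref{Eq:Relations}, together with the use of (M) to control an error term.

\subsection{Rescaling of the height function}

The structure \eqref{Eq:Structure} turns convergence in law into convergence of the individual probabilities.

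\begin{shaded}
\begin{theorem}[Limit theorems are local]\label{Thm:Local}
Let $(H_N)_N$ be random variables as in theorem~\ref{Thm:ASEP}, all of whose parameters may depend on $N$, and let $Z^{(N)}$ be the corresponding variable $Z_0$. Suppose that $\sigma_N\to+\infty$ and that $(H_N-m_N)/\sigma_N$ converges in law, with a limiting distribution function $F$ that is positive and $C^1$ on $\Rr$. Then, locally uniformly in $x$,
\begin{align}
\sigma_N\,\Pp\big(H_N=\lfloor m_N+\sigma_Nx\rfloor\big)&\longrightarrow F'(x),\label{Eq:Local}\\
\sigma_N\,\Pp\big(Z^{(N)}>m_N+\sigma_Nx\big)&\longrightarrow F'(x)/F(x).\label{Eq:SeedTail}
\end{align}
Moreover, \eqref{Eq:Local} holds in $L^1(\Rr)$, and \eqref{Eq:SeedTail} holds in $L^1([a,+\infty))$ for all $a\in\Rr$.
\end{theorem}
\end{shaded}

A tail condition of the type \eqref{Eq:SeedTail} is used in \cite[thm.~4.5]{BA} as a criterion for convergence. We see that it is also necessary.

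For instance, take $\Lambda=\Zz$, $\lambda_x=1$, $q<1$ and $\eta_0(x)=\Un{x\leq0}$, and set $\tau:=(1-q)t$. By \cite{TW}, $(h_t(0)+\tau/4)/(2^{-4/3}\tau^{1/3})$ converges to the GUE Tracy-Widom law as $t\to+\infty$. The limit in \eqref{Eq:SeedTail} is then $\int_x^{+\infty}u^2$, where $u$ is the Hastings-McLeod solution of Painlev\'e~II. In the same way, theorem~\ref{Thm:Local} strengthens the one-point convergence to the KPZ fixed point from general deterministic data \cite{ACH,QS} whenever the limiting distribution function is positive and $C^1$.

\subsection{Organisation of the paper}

\begin{itemize}
\item Section~\ref{Sec:Lorentz} shows that the functions $f_g$ are Lorentzian and that the class is stable under the random addition of a particle.
\item Section~\ref{Sec:Dynamics} treats the gates and the reservoirs.
\item Section~\ref{Sec:Max} proves theorems~\ref{Thm:ASEP} and~\ref{Thm:Local}, extends the former to the six-vertex model and to Hall-Littlewood measures, and discusses what remains open.
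\end{itemize}

\section{Lorentzian functions of a particle configuration}\label{Sec:Lorentz}

In this section and the next one, $q\in[0,1)$.

\subsection{Prerequisites}

\subsubsection{Quadratic forms}

A quadratic form $Q$ is hyperbolic if and only if there is no plane on which it is positive definite. Hence hyperbolicity passes to limits, to pull-backs by linear maps, and to any form $Q'\leq Q$. Moreover, if $Q$ is hyperbolic and $Q(w)\geq0$, its bilinear form satisfies
\begin{align}\label{Eq:ReverseCS}
Q(v,w)^2\geq Q(v)Q(w)\qquad\text{for all }v.
\end{align}

\subsubsection{The algebra}

Set $\Ae_0:=\Rr$ and $\Ae_i:=\Ae_{i-1}[X_i]/(X_i^2-Y_{i-1}X_i)$. Then $\Ae_i$ is free over $\Ae_{i-1}$ with basis $(1,X_i)$, and $\Ae=\Ae_n[X_{n+1}^{\pm1}]$. This shows that the $X^\omega$ form a basis. From now on, the word \emph{monomial} refers to an element of this basis.

Set $\Delta_i:=X_i-Y_{i-1}$ for $1\leq i\leq n+1$. For $1\leq i\leq n$, one has
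\begin{align}\label{Eq:Delta}
X_i\Delta_i=0,\qquad Y_i=Y_{i-1}+(1-q)\Delta_i,\qquad X_iY_i=X_iY_{i-1}.
\end{align}

For a state $\omega=(\eta,r)$, define
\begin{align*}
I(\omega):=\{0,n+1\}\cup\{i:\eta_i=0\},\qquad E_\omega:=\operatorname{span}(X_j,\ j\in I(\omega)).
\end{align*}
If $j\in I(\omega)$, then $X^\omega X_j$ is a monomial, and its height is $h_\omega(x)-\Un{x<j}$.

Define a linear map $p_\omega:E\to E_\omega$ recursively, by $p_\omega(X_j):=X_j$ if $j\in I(\omega)$ and $p_\omega(X_j):=p_\omega(Y_{j-1})$ otherwise. Recall that $Y_j$ is a convex combination of $X_0,\dots,X_j$. An induction on $j$ then shows that
\begin{align}\label{Eq:Reduction}
X^\omega v=X^\omega p_\omega(v),\qquad v\in E,
\end{align}
and that $p_\omega(X_j)$ and $p_\omega(Y_j)$ are convex combinations of the $X_l$ with $l\in I(\omega)$ and $l\leq j$. In particular, it is enough to check (H) on $E_\omega$.

Let $E_+$, $\Ae_+$ and $\Me$ be the convex cones generated respectively by the $X_j$ ($0\leq j\leq n+1$), by the monomials, and by the products $X^\omega\Delta_i$. It follows from \eqref{Eq:Reduction} that
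\begin{align*}
\Ae_+\Ae_+\subset\Ae_+,\qquad\Ae_+\Me\subset\Me.
\end{align*}
Conditions (P) and (M) say that $f\geq0$ on $\Ae_+$ and on $\Me$.

\subsection{Barriers}

\begin{shaded}
\begin{lemma}[Indicators of barriers]\label{Lemma:Barrier}
The function $f_g$ is Lorentzian.
\end{lemma}
\end{shaded}

\begin{proof}
Condition (P) is clear. Condition (M) is an equality if $i\notin I(\omega)$. If $i\in I(\omega)$, then $X^\omega Y_{i-1}$ is a convex combination of monomials $X^\omega X_l$ with $l<i$. Their heights lie above the height of $X^\omega X_i$, which gives (M).

For (H), set $d_x:=h_\omega(x)+g(x)$ and $M_{jl}:=f_g(X^\omega X_jX_l)$ for $j,l\in I(\omega)$. Two multiplications lower the height by at most $2$, so $M=0$ if some $d_x\geq3$. Suppose that all $d_x\leq2$. Let $a$ and $b$ be the smallest integers in $\{0,\dots,n+1\}$ such that
\begin{align*}
d_x\leq0\ \text{ for all }x\geq a,\qquad d_x\leq1\ \text{ for all }x\geq b.
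\end{align*}
Then $b\leq a$. Set $u_j:=\Un{j\geq b}$ and $u'_j:=\Un{b\leq j<a}$.

If $j\neq l$, or if $j=l\in\{0,n+1\}$, then $X^\omega X_jX_l$ is a monomial and
\begin{align*}
M_{jl}=\Un{\min(j,l)\geq b,\ \max(j,l)\geq a}=u_ju_l-u'_ju'_l.
\end{align*}
If $1\leq j\leq n$, then $M_{jj}=f_g(X^\omega X_jY_{j-1})$ is a convex combination of the $M_{jl}$ with $l<j$. Hence
\begin{align*}
M_{jj}\leq\Un{j\geq a}=u_j^2-(u'_j)^2.
\end{align*}
It follows that $\sum_{j,l}M_{jl}v_jv_l\leq(\sum_ju_jv_j)^2$, so that $M$ is hyperbolic.
\end{proof}

\subsection{Adding a particle at random}

A mixture of hyperbolic forms need not be hyperbolic. The next lemma provides the mixtures that we need. Its proof is the inductive step of the Alexandrov-Fenchel inequality, in the form given by Shenfeld and van Handel \cite{SvH}; see also \cite{ALOV,BH}.

\begin{shaded}
\begin{lemma}[Multiplication]\label{Lemma:Mult}
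If $f$ is Lorentzian and $w\in E_+$, then $f(w\,\cdot)$ and $f(X_{n+1}^{-1}\,\cdot)$ are Lorentzian.
\end{lemma}
\end{shaded}

\begin{proof}
Multiplication by $X_{n+1}^{-1}$ permutes the monomials, which settles the second case. For $f(w\,\cdot)$, conditions (P) and (M) hold because $w\Ae_+\subset\Ae_+$ and $w\Me\subset\Me$.

Fix $\omega$ and set $C(u,v,v'):=f(X^\omega uvv')$. We must show that $v\mapsto C(w,v,v)$ is hyperbolic. By \eqref{Eq:Reduction} and continuity, we may suppose that $v\in E_\omega$ and that $w=\sum_{i\in I(\omega)}w_iX_i$ with all $w_i>0$.

The coefficients $C_{ijk}:=C(X_i,X_j,X_k)$ are non-negative. For $k\leq n$, \eqref{Eq:Delta} shows that $X_{n+1}-Y_k\in\Me$, and one has $Y_k-(1-q)X_k\in\Ae_+$. Therefore
\begin{align}\label{Eq:Connected}
C_{i,j,n+1}\geq(1-q)\,C_{ijk}\qquad\text{for all }i,j,k\in I(\omega).
\end{align}

Set $m_i:=C(X_i,w,w)$. An index with $m_i=0$ appears in no non-zero coefficient, and we discard it. If no index remains, the form is zero. Otherwise, define on the remaining indices
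\begin{align*}
A_{ij}:=\frac{w_i}{m_i}\,C(X_i,X_j,w),\qquad\langle u,v\rangle:=\sum_i\frac{m_i}{w_i}\,u_iv_i.
\end{align*}
The matrix $A$ is self-adjoint for this scalar product, and $\langle v,Av\rangle=C(w,v,v)$. Its entries are non-negative and $Aw=w$. By \eqref{Eq:Connected}, every remaining index is linked to $n+1$, so $A$ is irreducible. By the Perron-Frobenius theorem, $1$ is the largest eigenvalue of $A$ and it is simple.

For $i\in I(\omega)$, the product $X^\omega X_i$ is a monomial, so $C(X_i,\cdot,\cdot)$ is hyperbolic. By \eqref{Eq:ReverseCS},
\begin{align*}
\langle Av,Av\rangle=\sum_i\frac{w_i}{m_i}\,C(X_i,v,w)^2\geq\sum_iw_i\,C(X_i,v,v)=\langle v,Av\rangle.
\end{align*}
Every eigenvalue $\theta$ of $A$ thus satisfies $\theta^2\geq\theta$. The eigenvalues other than $1$ are therefore non-positive.
\end{proof}

\section{The exclusion dynamics preserves Lorentzian functions}\label{Sec:Dynamics}

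\subsection{The bulk}

\begin{shaded}
\begin{lemma}[Gates]\label{Lemma:Gate}
If $f$ is Lorentzian, $1\leq i<n$ and $c\in[0,1]$, then $f\circ\Theta_{i,c}$ is Lorentzian.
\end{lemma}
\end{shaded}

\begin{proof}
Write $\Theta:=\Theta_{i,c}$, $X:=X_i$, $X':=X_{i+1}$ and $Y:=Y_{i-1}$, so that
\begin{align}\label{Eq:TwoSites}
X^2=XY,\qquad(X')^2=(1-q)XX'+qX'Y.
\end{align}
Let $\pi$ denote a monomial in which neither $X$ nor $X'$ appears. The gate fixes $\pi$ and $\pi XX'$, and
\begin{align*}
\Theta(\pi X)=\pi\big((1-c)X+cX'\big),\qquad\Theta(\pi X')=\pi\big(qcX+(1-qc)X'\big).
\end{align*}
Condition (P) is clear.

\medskip
\emph{Step 1: commutation.} Set $S:=qX+X'$ and
\begin{align*}
E':=\operatorname{span}\big(S;\ X_j,\ j\neq i,i+1\big).
\end{align*}
This is the hyperplane of $E$ where the coefficient of $X$ is $q$ times that of $X'$. We claim that $\Theta$ commutes with multiplication by every element of $E'$.

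By definition, $\Theta$ is $\Ae_{i-1}$-linear and commutes with $X_{n+1}^{\pm1}$. This treats $X_j$ for $j<i$ and for $j=n+1$.

Since $\Theta$ and $S$ do not affect the variables of index larger than $i+1$, the commutation with $S$ only has to be checked on $1,X,X',XX'$. One has $\Theta S=S$, and \eqref{Eq:TwoSites} gives
\begin{align*}
SX=qYX+XX',\qquad SX'=qYX'+XX',\qquad SXX'=(1+q)YXX'.
\end{align*}
Thus $\Theta$ fixes $SXX'$. Moreover, $SU=qYU+XX'$ for every convex combination $U$ of $X$ and $X'$. Since $\Theta U$ is again such a combination,
\begin{align*}
\Theta(SU)=qY\,\Theta U+XX'=S\,\Theta U.
\end{align*}

For $i+2\leq j\leq n$, we argue by induction on $j$. Since $Y_{i+1}=(1-q)S+q^2Y$, the element $Y_{j-1}$ is a combination of $S$ and of the $X_l$ with $l<j$, $l\neq i,i+1$. It therefore commutes with $\Theta$. On the span of the monomials that contain $X_j$, multiplication by $X_j$ is multiplication by $Y_{j-1}$. On the span of the other monomials, it only fills the site $j$. Both spans are preserved by $\Theta$, and the claim follows.

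\medskip
\emph{Step 2: condition} (M). We show that $\Theta\Me\subset\Me$. As $\Theta_{i,c}=(1-c)\operatorname{id}+c\,\Theta_{i,1}$, we may take $c=1$ in this step. If $j\neq i,i+1$, then $\Delta_j\in E'$ and
\begin{align*}
\Theta(X^\omega\Delta_j)=\Theta(X^\omega)\Delta_j\in\Me.
\end{align*}
The other non-zero generators of $\Me$ are the products of some $\pi$ with one of
\begin{align*}
\Delta_i,\qquad\Delta_{i+1},\qquad X'\Delta_i=XX'-X'Y,\qquad X\Delta_{i+1}=XX'-XY.
\end{align*}
Their images lie in $\Me$, because
\begin{align*}
\Theta\Delta_i&=\Delta_{i+1}+(1-q)\Delta_i,&\Theta\Delta_{i+1}&=q\Delta_i,\\
\Theta(X'\Delta_i)&=qX\Delta_{i+1}+(1-q)X'\Delta_i,&\Theta(X\Delta_{i+1})&=X'\Delta_i.
\end{align*}

\medskip
\emph{Step 3: condition} (H) \emph{when at least one of the two sites is occupied.} In this case $X^\omega\Delta=0$ for $\Delta=\Delta_i$ or for $\Delta=\Delta_{i+1}$. The coefficients of $(X,X')$ in these two vectors are $(1,0)$ and $(q-1,1)$, so neither belongs to $E'$. Hence $E=E'\oplus\Rr\Delta$. Let $v'$ be the component of $v$ in $E'$. By step 1,
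\begin{align*}
f\big(\Theta(X^\omega v^2)\big)=f\big(\Theta(X^\omega(v')^2)\big)=f\big(\Theta(X^\omega)\,(v')^2\big).
\end{align*}
Now $\Theta(X^\omega)$ is either a monomial or of the form $\pi w$ with $w\in E_+$. By lemma~\ref{Lemma:Mult}, the right-hand side is the pull-back of a hyperbolic form.

\medskip
\emph{Step 4: condition} (H) \emph{when both sites are empty.} Here $X^\omega=\pi$. Write $v=v'+sX$ with $v'\in E'$ and $s\in\Rr$. By step 1,
\begin{align*}
\Theta(\pi v^2)=\pi\,(v'+s\,\Theta X)^2-s^2\,\pi\big((\Theta X)^2-\Theta(X^2)\big).
\end{align*}
By \eqref{Eq:TwoSites},
\begin{align*}
(\Theta X)^2&=(1-c)^2XY+\big(2c(1-c)+(1-q)c^2\big)XX'+qc^2X'Y,\\
\Theta(X^2)&=(1-c)XY+cX'Y.
\end{align*}
Subtracting gives
\begin{align*}
\boxed{(\Theta X)^2-\Theta(X^2)=c(1-c)\,X\Delta_{i+1}+c(1-qc)\,X'\Delta_i\ \in\ \Me}
\end{align*}
Since $f\geq0$ on $\Me$, we obtain
\begin{align*}
f\big(\Theta(\pi v^2)\big)\leq f\big(\pi(v'+s\,\Theta X)^2\big).
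\end{align*}
The right-hand side is the pull-back of a hyperbolic form, which concludes the proof.
\end{proof}

\subsection{The reservoirs}

Let $\Theta_L$ be the linear map that replaces $X_1$ by $1$ in each monomial: it empties the site $1$. Let $\Theta_R$ be the linear map that replaces $X_n$ by $X_{n+1}$ in each monomial: it empties the site $n$ into the reservoir.

\begin{shaded}
\begin{lemma}[Emptying an end site]\label{Lemma:Ends}
If $f$ is Lorentzian, so are $f\circ\Theta_R$ and $f\circ\Theta_L$.
\end{lemma}
\end{shaded}

\begin{proof}
Condition (P) is clear in both cases.

\medskip
\emph{The right end.} The map $\Theta_R$ commutes with multiplication by every element of $E':=\operatorname{span}(X_j,\ j\neq n)$, and this space contains $\Delta_j$ for $j<n$. Set
\begin{align*}
\Gamma:=X_{n+1}-Y_{n-1}=\Delta_{n+1}+(1-q)\Delta_n\in\Me.
\end{align*}
Then
\begin{align*}
\Theta_R\Delta_n=\Gamma,\qquad\Theta_R\Delta_{n+1}=q\Gamma,\qquad\Theta_R(X_n\Delta_{n+1})=X_{n+1}\Gamma.
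\end{align*}
Hence $\Theta_R\Me\subset\Me$, which gives (M).

If the site $n$ is occupied in $\omega$, then (H) follows as in step 3 above, with $\Delta=\Delta_n\notin E'$. If it is empty, then (H) follows as in step 4 with $X=X_n$, because
\begin{align*}
(\Theta_RX_n)^2-\Theta_R(X_n^2)=X_{n+1}\Gamma\in\Me.
\end{align*}

\medskip
\emph{The left end.} Let $\pi$ be a monomial in which $X_1$ does not appear, and let $1\leq j\leq n$. By \eqref{Eq:Delta} and induction on $j$, one can write $\pi Y_j=\pi(U+\kappa Y_1)$. Here $\kappa\geq0$, and $U$ is a combination of those $X_l$, $2\leq l\leq j$, that do not appear in $\pi$. Since $X_1Y_1=X_1$ and $Y_1=1+(1-q)\Delta_1$,
\begin{align*}
\Theta_L(\pi Y_j)=\Theta_L(\pi X_1Y_j)=\pi(U+\kappa)=\pi Y_j-\kappa(1-q)\,\pi\Delta_1.
\end{align*}
Thus, for every state $\omega$ and every $1\leq j\leq n$,
\begin{align}\label{Eq:LeftDefect}
\Theta_L(X^\omega)\,Y_j-\Theta_L(X^\omega Y_j)\in\Me.
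\end{align}

One has $\Theta_L(X^\omega\Delta_1)=0$. For $j\in I(\omega)$ with $j\geq2$, one has $\Theta_L(X^\omega X_j)=\Theta_L(X^\omega)X_j$, so \eqref{Eq:LeftDefect} gives
\begin{align*}
\Theta_L(X^\omega\Delta_j)\in\Theta_L(X^\omega)\Delta_j+\Me\subset\Me.
\end{align*}
This proves (M).

Let $v=\sum_{j\in I(\omega)}v_jX_j$ and $\widetilde v:=\Theta_Lv\in E$. In the difference $\Theta_L(X^\omega)\widetilde v^{\,2}-\Theta_L(X^\omega v^2)$, the terms $v_jv_l$ with $j\neq l$ cancel. So do the terms $v_j^2$ with $j\in\{0,1,n+1\}$, where we use $X_1^2=X_1$. The difference is therefore
\begin{align*}
\sum_{j\in I(\omega),\ 2\leq j\leq n}v_j^2\,\Big(\Theta_L(X^\omega X_j)\,Y_{j-1}-\Theta_L(X^\omega X_jY_{j-1})\Big),
\end{align*}
which lies in $\Me$ by \eqref{Eq:LeftDefect}. Hence $f(\Theta_L(X^\omega v^2))\leq f(\Theta_L(X^\omega)\widetilde v^{\,2})$. As $\Theta_L(X^\omega)$ is a monomial, (H) follows.
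\end{proof}

For $\rho\in[0,1]$, define the left and right \emph{resets} by
\begin{align*}
u\mapsto\big((1-\rho)+\rho X_1\big)\,\Theta_Lu,\qquad
u\mapsto\big((1-\rho)X_{n+1}+\rho X_n\big)X_{n+1}^{-1}\,\Theta_Ru.
\end{align*}
They replace $\eta_1$, respectively $\eta_n$, by an independent Bernoulli variable of mean $\rho$, and leave the heights $h(1),\dots,h(n-1)$ unchanged. By lemmas~\ref{Lemma:Mult} and~\ref{Lemma:Ends}, composition with a reset preserves Lorentzian functions.

\section{Max-independence structure in the ASEP}\label{Sec:Max}

\subsection{Prerequisites}

The first lemma isolates the telescoping argument of \cite[\S~4.4]{BA}.

\begin{shaded}
\begin{lemma}[Randomised integers]\label{Lemma:Seed}
Let $H$ be an integer-valued random variable with distribution function $F$. If \eqref{Eq:Structure} holds with integer-valued variables, then \eqref{Eq:LC} holds. Conversely, suppose that \eqref{Eq:LC} holds and that $F(-m)^{1/m}\to0$ as $m\to+\infty$. Then \eqref{Eq:Structure} holds for exactly one law on $\Zz$, given by
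\begin{align*}
\Pp(Z_0\leq m)=G(m):=\frac{F(m)}{F(m+1)},\qquad\text{with }0/0:=0.
\end{align*}
\end{lemma}
\end{shaded}

\begin{proof}
If \eqref{Eq:Structure} holds, then $F(m)=\Pp(Z_0\leq m)F(m+1)$. Since $\Pp(Z_0\leq m)$ is non-decreasing, this gives \eqref{Eq:LC} and identifies the law of $Z_0$.

Conversely, \eqref{Eq:LC} shows that $G$ is non-decreasing, and clearly $G(+\infty)=1$. If $G(-\infty)>0$, then $F(-m)\geq F(0)\,G(-\infty)^m$ with $F(0)>0$, which contradicts the hypothesis. So $G$ is a distribution function, and $\prod_{k\geq0}G(m+k)=F(m)$.
\end{proof}

\begin{shaded}
\begin{lemma}[Finite sequences of updates]\label{Lemma:Circuit}
Let $q\in[0,1)$ and $0\leq x_0\leq n$. Start from independent occupation variables $\eta_1,\dots,\eta_n$, with $r$ chosen so that $h(x_0)=0$. Apply any fixed finite sequence of gates and resets, and let $h$ be the final height. Then, for every $g:\{0,\dots,n\}\to\Zz\cup\{-\infty\}$, the function
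\begin{align*}
F(m):=\Pp\big(h(x)+g(x)\leq m\text{ for all }x\big)
\end{align*}
satisfies \eqref{Eq:LC}.
\end{lemma}
\end{shaded}

\begin{proof}
With $\rho_y:=\Ee(\eta_y)$, the initial law is
\begin{align*}
\mu=X_{n+1}^{x_0-n}\prod_{1\leq y\leq x_0}\big((1-\rho_y)+\rho_yX_y\big)\prod_{x_0<y\leq n}\big((1-\rho_y)X_{n+1}+\rho_yX_y\big).
\end{align*}
Let $\Theta$ be the composition of the updates. By the four lemmas of sections~\ref{Sec:Lorentz} and~\ref{Sec:Dynamics}, the linear form $f(u):=f_g(\Theta(\mu u))$ is Lorentzian.

Multiplication by $X_{n+1}$ lowers all heights by one and commutes with $\Theta$. Hence $f(X_{n+1}^m)=F(m)$. Apply (H) to the monomial $X_{n+1}^{m-1}$ and restrict the form to the plane spanned by $X_0$ and $X_{n+1}$. This shows that
\begin{align*}
\begin{pmatrix}F(m-1)&F(m)\\F(m)&F(m+1)\end{pmatrix}
\end{align*}
is hyperbolic, and \eqref{Eq:ReverseCS} gives \eqref{Eq:LC}.
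\end{proof}

\subsection{Proof of theorem~\ref{Thm:ASEP}}

The inequality \eqref{Eq:LC} is preserved by convergence in law of integer-valued variables. We prove it by successive approximations.

\medskip
\emph{Finite $\Lambda$ and $0<q<1$.} Relabel the sites so that $\Lambda=\{2,\dots,n-1\}$, and call $x_0$ the new label of the bond $0$. The sites $1$ and $n$ are auxiliary. The vector $(h_t(1),\dots,h_t(n-1))$ is a Markov chain with bounded generator $L=\sum_{x=1}^{n-1}L_x$, where $L_x$ accounts for the jumps across the bond $x$.

For small $\varepsilon>0$, each kernel $\operatorname{id}+\varepsilon L_x$ can be realised by our updates. For $1<x<n-1$, it is the gate $\Theta_{x,\varepsilon\lambda_x}$.

Suppose that the left reservoir fills at rate $\alpha$ and empties at rate $\gamma$, with $\alpha+\gamma>0$. Apply a left reset of mean $\rho$ followed by $\Theta_{1,c}$. If the site $2$ is empty, it is filled with probability $c\rho$. If it is occupied, it is emptied with probability $qc(1-\rho)$. We obtain $\operatorname{id}+\varepsilon L_1$ by taking
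\begin{align*}
c=\varepsilon\Big(\alpha+\frac{\gamma}{q}\Big),\qquad\rho=\frac{q\alpha}{q\alpha+\gamma}.
\end{align*}

Similarly, suppose that the right reservoir empties at rate $\beta$ and fills at rate $\delta$, with $\beta+\delta>0$. We use a right reset followed by $\Theta_{n-1,c}$, with
\begin{align*}
c=\varepsilon\Big(\beta+\frac{\delta}{q}\Big),\qquad\rho=\frac{\delta}{q\beta+\delta}.
\end{align*}
A reservoir whose two rates vanish needs no update.

As $k\to+\infty$, the kernel $\big(\prod_x(\operatorname{id}+\frac tkL_x)\big)^k$ converges to $e^{tL}$ in operator norm. Lemma~\ref{Lemma:Circuit} then gives \eqref{Eq:LC}.

\medskip
\emph{Finite $\Lambda$ and $q\in\{0,1\}$.} The kernel $e^{tL}$ is continuous in $q$ when the rates $\lambda_x$ and the reservoir rates are fixed.

\medskip
\emph{Infinite $\Lambda$.} Construct the process from Poisson clocks. Compare it with the process on $\Lambda\cap[-K,K]$ that uses the same clocks and the same initial condition, the new ends being closed. Since the rates are bounded, each infinite direction almost surely contains arbitrarily distant bonds whose clocks do not ring before time $t$. For $K$ large enough, the two processes thus have the same height on $B$ at time $t$. This proves \eqref{Eq:LC} in all cases.

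\medskip
Finally, fix $x\in B$. The variable $-H$ is at most $|x|-g(x)$ plus the number of attempted right jumps across the bond $x$, which is a Poisson variable. Hence $F(-m)^{1/m}\to0$, and lemma~\ref{Lemma:Seed} gives the representation. The statement about $J_t$ is the case $B=\{0\}$, $g=0$. \qed

\begin{remark}
Where $F(j+1)>0$, the number $1-F(j)F(j+2)/F(j+1)^2$ equals $\Pp(Z_0=j+1\mid Z_0\leq j+1)$. For the symmetric Schur measure, it is the squared modulus of a Verblunsky coefficient \cite[thm.~4.3]{BA}. For the ASEP, its non-negativity comes from (H).
\end{remark}

\subsection{Extension to the six-vertex model and to Hall-Littlewood measures}

The stochastic six-vertex model on $\{1,\dots,M\}\times\{1,\dots,N\}$ consists of up-right paths that enter through the left and bottom sides, with at most one path per edge. Fix $q\in[0,1)$ and arbitrary numbers $c_{ij}\in[0,1]$. The choices at different vertices are independent, and the rule at the vertex $(i,j)$ is as follows.
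\begin{itemize}
\item A path that arrives alone from the left goes straight with probability $c_{ij}$, and turns otherwise.
\item A path that arrives alone from below goes straight with probability $qc_{ij}$, and turns otherwise.
\item If two paths arrive, both outgoing edges are occupied.
\end{itemize}

\begin{shaded}
\begin{theorem}[Max-independence structure in the six-vertex model]\label{Thm:SixVertex}
Suppose that the occupation variables of the incoming boundary edges are independent, for instance deterministic. Let $\hg$ be the number of paths that leave through the right side. Then $k\mapsto\Pp(\hg\geq k)$ is log-concave and, for an i.i.d.\ sequence of integer-valued variables,
\begin{align*}
\boxed{-\hg\eqlaw\max_{k\geq0}\{Z_k-k\}}
\end{align*}
\end{theorem}
\end{shaded}

\begin{proof}
A down-right cut from the top left corner to the bottom right corner crosses $n=M+N$ edges, which we number in this order. Move the cut one vertex at a time, from the left and bottom sides to the top and right sides. Passing the vertex $(i,j)$ replaces the consecutive edges (left, bottom) by (top, right). This is a gate with parameter $c_{ij}$.

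Take $x_0=n$, so that $r=0$ throughout. At the end, $h(M)=-\hg$. Since $\hg$ is bounded, lemmas~\ref{Lemma:Circuit} and~\ref{Lemma:Seed} apply.
\end{proof}

Let $a_1,\dots,a_M$ and $b_1,\dots,b_N$ be positive numbers with $a_ib_j<1$ for all $i,j$. The Hall-Littlewood measure with parameter $q\in[0,1)$ gives to a partition $\nu$ a weight proportional to $P_\nu(a;q)Q_\nu(b;q)$.

Consider the six-vertex model in which all incoming left edges are occupied, all incoming bottom edges are empty, and $c_{ij}=(1-a_ib_j)/(1-qa_ib_j)$. By \cite{BBW}, the length $\ell(\nu)$ has the law of $N-\hg$. We deduce:

\begin{corollary}
Under such a Hall-Littlewood measure, $\ell(\nu)$ has the structure \eqref{Eq:Structure}.
\end{corollary}

No symmetry between the two sets of parameters is needed.

\subsection{Proof of theorem~\ref{Thm:Local}}

Let $F_N$ and $G_N$ be the distribution functions of $H_N$ and $Z^{(N)}$. Let $\varphi_N$ be the piecewise linear function that takes the value $\log F_N(k)$ at the point $(k-m_N)/\sigma_N$. Since $F>0$, it is finite on any given compact interval for large $N$. It is concave by \eqref{Eq:LC}, and it converges locally uniformly to $\log F$.

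The slope of $\varphi_N$ between the points of indices $k$ and $k+1$ is $-\sigma_N\log G_N(k)$. Suppose that $(k_N-m_N)/\sigma_N\to x$, and let $\varepsilon>0$. For large $N$, concavity places this slope between the difference quotients of $\varphi_N$ on $[x+\varepsilon,x+2\varepsilon]$ and on $[x-2\varepsilon,x-\varepsilon]$. Letting $N\to+\infty$ and then $\varepsilon\to0$, we find that the slope tends to $F'(x)/F(x)$. As $\sigma_N\to+\infty$, it follows that
\begin{align*}
\sigma_N\big(1-G_N(k_N)\big)\longrightarrow F'(x)/F(x).
\end{align*}
This proves \eqref{Eq:SeedTail} locally uniformly. So does it prove \eqref{Eq:Local}, because $\Pp(H_N=k)=F_N(k)(1-G_N(k-1))$.

Both sides of \eqref{Eq:Local} have integral $1$, so Scheff\'e's lemma gives the convergence in $L^1(\Rr)$. Next, let $k_N:=\lfloor m_N+\sigma_Na\rfloor$. Since $1-G_N(k)=O(1/\sigma_N)$ uniformly in $k\geq k_N$,
\begin{align*}
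\sum_{k\geq k_N}\big(1-G_N(k)\big)=-(1+o(1))\log F_N(k_N)\longrightarrow-\log F(a)=\int_a^{+\infty}\frac{F'}{F}.
\end{align*}
Up to $O(1/\sigma_N)$, this sum is the integral over $[a,+\infty)$ of the left-hand side of \eqref{Eq:SeedTail}. A second application of Scheff\'e's lemma concludes. \qed

\medskip
Only \eqref{Eq:Structure} was used, so theorem~\ref{Thm:Local} also holds for the variables $-\hg$ of theorem~\ref{Thm:SixVertex}.

\subsection{Discussion}

\begin{remark}[The other tail]\label{Rk:OneSided}
Take $q=0$, $\Lambda=\Zz$, $\lambda_x=1$, and start with two particles at $-1$ and $0$. Then $J_t\in\{0,1,2\}$ and $\Pp(J_t=0)=e^{-t}$. One has $J_t=2$ once each particle has jumped twice, and this time is bounded by a sum of four independent exponential variables of mean $1$. Hence $\Pp(J_t\leq1)=O(t^3e^{-t})$. For large $t$, it follows that
\begin{align*}
\Pp(J_t\leq1)^2<\Pp(J_t=0)\,\Pp(J_t=2).
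\end{align*}
Neither $\Pp(J_t\leq k)$ nor $\Pp(J_t=k)$ is then log-concave.
\end{remark}

\begin{remark}[Origin of the algebra]
Suppose that $1/q$ is the cardinality of a finite field $\mathbb{F}$. Read $\eta$ as the set of positions of the last non-zero coordinates of the non-zero vectors in a subspace of $\mathbb{F}^n$. Then $Y_i$ adjoins to the subspace a uniform vector of $\mathbb{F}^i\times\{0\}$, and $X_i$ adjoins such a vector conditioned to have a non-zero $i$-th coordinate.

The gates belong to the Hecke algebra, as in Bufetov's description of the ASEP \cite{Buf}, and (H) is modelled on the Lorentzian property of linear matroids \cite{ALOV,BH}. The relations \eqref{Eq:Relations} retain a part of this picture that makes sense for every $q$. A different algebra with a particle-dropping rule appears in the work of Nadeau and Tewari \cite{NT}.
\end{remark}

\begin{remark}[What is not covered]
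Our representation is an identity in law. It does not give an almost sure construction of the kind sought in \cite[question~3.7]{BA}. The proof uses the order of the sites and the constancy of $q$, and it does not treat the ring, longer jumps, or an asymmetry that varies from bond to bond.
\end{remark}

For $q=1$, the theorem of \cite{BBL} gives real zeros, which is more than log-concavity. We have not been able to decide whether this has an asymmetric version.

\begin{question}
Start the ASEP on $\Zz$ with $0<q<1$ from a finite deterministic configuration, and let $N_t$ be the number of particles to the right of the origin. Does the polynomial $\zeta\mapsto\Ee\prod_{0\leq j<N_t}(1+\zeta q^j)$ have only real zeros?
\end{question}

\begin{thebibliography}{99}

\bibitem{ACH} A. Aggarwal, I. Corwin, M. Hegde, \emph{KPZ fixed point convergence of the ASEP and stochastic six-vertex models}, arXiv:2412.18117.

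\bibitem{ALOV} N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, \emph{Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids}, arXiv:1811.01600.

\bibitem{BA} Y. Barhoumi-Andr\'eani, \emph{Remarkable structures in integrable probability, I: max-independence structures}, arXiv:2401.08033.

\bibitem{BKM} J. Baslingker, M. Krishnapur, M. Madiman, \emph{Log-concavity in one-dimensional Coulomb gases and related ensembles}, arXiv:2412.15116.

\bibitem{BBL} J. Borcea, P. Br\"and\'en, T. M. Liggett, \emph{Negative dependence and the geometry of polynomials}, J. Amer. Math. Soc. \textbf{22} (2009), 521--567.

\bibitem{BBW} A. Borodin, A. Bufetov, M. Wheeler, \emph{Between the stochastic six vertex model and Hall-Littlewood processes}, arXiv:1611.09486.

\bibitem{BH} P. Br\"and\'en, J. Huh, \emph{Lorentzian polynomials}, Ann. of Math. \textbf{192} (2020), 821--891.

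\bibitem{Buf} A. Bufetov, \emph{Interacting particle systems and random walks on Hecke algebras}, arXiv:2003.02730.

\bibitem{DLM} S. Das, Y. Liao, M. Mucciconi, \emph{Lower tail large deviations of the stochastic six vertex model}, arXiv:2407.08530.

\bibitem{KL} B. Klartag, J. Lehec, \emph{Poisson processes and a log-concave Bernstein theorem}, Studia Math. \textbf{247} (2019), 85--107.

\bibitem{NT} P. Nadeau, V. Tewari, \emph{Remixed Eulerian numbers}, Forum Math. Sigma \textbf{11} (2023).

\bibitem{Nik} A. Nikeghbali, \emph{Independent random variables, individual eigenvalues and spacings in beta ensembles}, arXiv:2612.45702.

\bibitem{QS} J. Quastel, S. Sarkar, \emph{Convergence of exclusion processes and the KPZ equation to the KPZ fixed point}, J. Amer. Math. Soc. \textbf{36} (2023), 251--289.

\bibitem{SvH} Y. Shenfeld, R. van Handel, \emph{Mixed volumes and the Bochner method}, Proc. Amer. Math. Soc. \textbf{147} (2019), 5385--5402.

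\bibitem{TW} C. A. Tracy, H. Widom, \emph{Total current fluctuations in the asymmetric simple exclusion process}, J. Math. Phys. \textbf{50} (2009), 095204.

\end{thebibliography}

\end{document}
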